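\documentclass[11pt,aps,pra,notitlepage,nofootinbib,tightenlines]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Ip}[1]{I_{#1}^{\downarrow\downarrow}}
\newcommand{\Is}[1]{\widetilde{I}_{#1}^{\downarrow\downarrow}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{Doubly minimized Petz and sandwiched R\'enyi mutual information:
A short proof of the operational interpretation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider testing many copies of a finite-dimensional bipartite quantum state against all product states whose two factors are i.i.d.\ or, more generally, permutation invariant. Burri showed that the doubly minimized Petz R\'enyi mutual information gives the direct exponent of this problem at rates above a critical value $R_{1/2}$, and that its sandwiched counterpart gives the strong converse exponent under a non-degeneracy assumption. We give short proofs of both theorems. They require no additivity, duality, or differentiability theorem for these measures, and no uniqueness of minimizers. For the direct exponent, we combine the quantum Chernoff bound with a minimax argument. For the strong converse exponent, a first-order condition on a single copy yields an explicit test, and convexity in the rate replaces the G\"artner--Ellis theorem. The second proof also removes the non-degeneracy assumption.
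\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Correlation detection is the task of deciding whether two systems are in a given joint state or are independent of each other. Its error exponents are described by R\'enyi versions of the mutual information in which both factors of the reference state are optimized. The purpose of this paper is to derive these descriptions by a short route. We first recall what is known.

\paragraph*{Classical setting.}
Tomamichel and Hayashi~\cite{tomamichel2018operational} studied the test of $P_{XY}^{\times n}$ against all distributions $Q_X^{\times n}R_Y^{\times n}$. For suitable ranges of the type-II rate, they expressed the direct and the strong converse exponent through $\inf_{Q_X,R_Y}D_s(P_{XY}\|Q_XR_Y)$, where $D_s$ is the R\'enyi divergence. Their formula for the direct exponent requires the rate to exceed a critical value, and it can fail at lower rates~\cite{lapidoth2018testing}.

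\paragraph*{Quantum setting.}
For a bipartite state $\rho_{AB}$, the Petz divergence $D_s$ and the sandwiched divergence $\widetilde{D}_s$ give rise to
\begin{align}
\Ip{s}(A:B)_\rho&\coloneqq\inf_{\sigma_A,\tau_B}D_s(\rho_{AB}\|\sigma_A\otimes\tau_B),
\label{eq:prmi}\\
\Is{s}(A:B)_\rho&\coloneqq\inf_{\sigma_A,\tau_B}\widetilde{D}_s(\rho_{AB}\|\sigma_A\otimes\tau_B),
\label{eq:srmi}
\end{align}
where $\sigma_A$ and $\tau_B$ range over states. These are the \emph{doubly minimized Petz R\'enyi mutual information} (PRMI) and the \emph{doubly minimized sandwiched R\'enyi mutual information} (SRMI). Burri proved that the former determines the direct exponent at rates above a critical value $R_{1/2}$~\cite[Theorem~1]{burri2024operational}, and that the latter determines the strong converse exponent if $I(A:B)_\rho\neq\Is{\infty}(A:B)_\rho$~\cite[Theorem~3]{burri2024operational}. Both proofs rest on a theory of~\eqref{eq:prmi} and~\eqref{eq:srmi} that is developed in a companion paper~\cite{burri2024properties}.

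We prove these two theorems in full (Theorems~\ref{thm:direct} and~\ref{thm:sc}), the second one without the assumption on $\rho_{AB}$. No result of~\cite{burri2024operational} or~\cite{burri2024properties} is invoked. Our inputs are standard properties of the two divergences, the universal permutation invariant state, the quantum Chernoff bound for two fixed operators, Lieb's concavity theorem, and Sion's minimax theorem. Table~\ref{tab:comparison} shows which steps are replaced. We do not revisit the supplementary results of~\cite{burri2024operational}, such as those on moderate deviations and second-order asymptotics.

\begin{table}
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.35\textwidth}}\toprule
\textbf{Step}&\textbf{Proof in~\cite{burri2024operational,burri2024properties}}&\textbf{Proof given here}\\ \midrule
Direct exponent,\newline achievability&
Uniqueness and fixed-point property of the minimizer, then additivity, then asymptotic optimality of the universal state&
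The inequality~\eqref{eq:power} for commuting operators, applied to the same test\\ \midrule
Direct exponent,\newline optimality&
Joint concavity, uniqueness of the minimizer, continuous differentiability in $s$, matching of derivatives, two ranges of rates&
Joint concavity and one exchange of $\max$ and $\inf$\\ \midrule
Strong converse,\newline choice of tests&
Duality relation via a minimax theorem, then additivity, then asymptotic attainability by pinching&
One first-order condition and one projection (Lemmas~\ref{lem:factor} and~\ref{lem:test})\\ \midrule
Strong converse,\newline reaching all rates&
Continuous differentiability in $s$, G\"artner--Ellis theorem, three ranges of rates&
Tensor products of tests (Lemma~\ref{lem:convex}) and a supporting line\\ \bottomrule
\end{tabular}
\caption{Comparison of the proofs. The optimality part for the strong converse exponent is the usual data-processing argument in both cases.}
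\label{tab:comparison}
\end{table}

\paragraph*{Related work.}
The only earlier proof of the two theorems that we know is the one in~\cite{burri2024operational,burri2024properties}. It builds on the treatment of the singly minimized case by Hayashi and Tomamichel~\cite{hayashi2016correlation}. Additivity of~\eqref{eq:srmi} for $s>1$, which we bypass, was first shown by Cheng and Gao~\cite{cheng2023convex}. The general exponent formulas of Fang and Hayashi~\cite{fang2025error} are regularized, and they concern convex sets of states.

Several of our ideas are borrowed. The use of universal states and the test for the direct exponent come from~\cite{hayashi2016correlation,burri2024operational}. For Petz orders below $1/2$, Burri already treats the universal state without additivity~\cite{burri2024properties}, so we claim no novelty for~\eqref{eq:power}; our point is that it suffices at every order in $(0,1)$. The joint concavity used for the direct exponent also appears in~\cite{burri2024properties}, and the minimax step is modeled on the one for convex hypotheses in~\cite[Lemma~II.8]{mosonyi2022error}. Lemma~\ref{lem:factor} is a fixed-point equation of the kind studied in~\cite{hayashi2016correlation,burri2024properties}, of which we need only the easy direction. Lemma~\ref{lem:test} uses two devices from proofs of the quantum Stein lemma: counting the eigenvalues of tensor powers~\cite{hayashi2002optimal}, and projecting one spectral subspace into another~\cite{bjelakovic2003stein}. Operational proofs that a strong converse exponent is convex go back to Dueck and K\"orner~\cite{dueck1979reliability}. The recent preprint~\cite{reduction2026} uses product tests and convex duality to avoid differentiability in a conditional testing problem with a universal state on one system, which is the closest precedent for our use of Lemma~\ref{lem:convex}.

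Our main contribution is the passage from Lemma~\ref{lem:factor} to Lemma~\ref{lem:test}. It turns a single-copy stationarity condition directly into a test against all the alternatives, so that no sandwiched R\'enyi mutual information of $n$ copies has to be evaluated.

\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes the notation and states the known results that we use. Section~\ref{sec:main} contains the two theorems and describes their proofs, which are carried out in Appendices~\ref{app:direct} and~\ref{app:sc}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite-dimensional, and logarithms are natural. We write $\mathcal{S}(A)$ for the set of states on $A$ and $d_A$ for the dimension of $A$, and we put $d\coloneqq d_Ad_B$. Identity operators in tensor products are often suppressed. Powers of an operator $X\geq0$ are taken on its support, and $\|X\|_s\coloneqq\tr[X^s]^{1/s}$. For self-adjoint $X$ and $Y$, the spectral projection of $X-Y$ for $[0,\infty)$ is written $\{X\geq Y\}$. A \emph{test} is an operator $T$ with $0\leq T\leq1$.

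\subsection{Permutation invariance}

Let $\dd\sigma$ be the distribution of the marginal on $A$ of a Haar-random pure state $\psi$ on $AA'$, where $A'\cong A$. The \emph{universal permutation invariant state} $\omega_{A^n}\coloneqq\int\sigma^{\otimes n}\,\dd\sigma$ commutes with $\sigma^{\otimes n}$ for each $\sigma\in\mathcal{S}(A)$, and every permutation invariant state $\sigma_{A^n}$ on $A^{\otimes n}$ obeys
\begin{equation}\label{eq:domination}
\sigma_{A^n}\leq g_{n,d_A}\,\omega_{A^n},\qquad g_{n,d_A}\coloneqq\binom{n+d_A^2-1}{n},
\end{equation}
see~\cite{christandl2009postselection} and~\cite[Lemma~1]{hayashi2016correlation}. We recall the reasons. By Haar invariance, $\omega_{A^n}$ commutes with $(\sigma^{it})^{\otimes n}$ for all $\sigma>0$ and $t\in\mathbb{R}$, hence with $\sigma^{\otimes n}$, and singular $\sigma$ follow by continuity. For~\eqref{eq:domination}, the canonical purification of $\sigma_{A^n}$ lies in the symmetric subspace, whose projection is $g_{n,d_A}\int\psi^{\otimes n}\,\dd\psi$.

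Throughout, we write
\begin{equation}\label{eq:omega}
\Omega_n\coloneqq\omega_{A^n}\otimes\omega_{B^n}=\iint(\sigma\otimes\tau)^{\otimes n}\,\dd\sigma\,\dd\tau,
\qquad g_n\coloneqq g_{n,d_A}\,g_{n,d_B}.
\end{equation}
The state $\Omega_n$ is invertible by~\eqref{eq:domination}, and $g_n\geq 1$ is a polynomial in $n$.

\subsection{Divergences and R\'enyi mutual information}\label{ssec:divergence}

For states $\rho$ and $\pi$, the Petz and the sandwiched divergence are
\begin{align}
D_s(\rho\|\pi)&\coloneqq\frac{1}{s-1}\log\tr[\rho^s\pi^{1-s}],&&s\in[0,1),\\
\widetilde{D}_s(\rho\|\pi)&\coloneqq\frac{1}{\lambda}\log\|\pi^{-\lambda/2}\rho\,\pi^{-\lambda/2}\|_s,\quad\lambda\coloneqq\frac{s-1}{s},&&s\in(1,\infty).
\label{eq:sandwiched}
\end{align}
The second is set to $\infty$ unless the support of $\pi$ contains that of $\rho$, and $\widetilde{D}_\infty$ is its limit as $s\to\infty$. Both divergences are non-negative and non-decreasing in $s$, and both tend to the relative entropy $D(\rho\|\pi)$ as $s\to1$. The sandwiched divergence does not increase under quantum channels. Proofs of these facts can be found in~\cite{tomamichel2016finite}. The mutual information is
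\begin{equation}
I(A:B)_\rho=D(\rho_{AB}\|\rho_A\otimes\rho_B)=\min_{\sigma_A,\tau_B}D(\rho_{AB}\|\sigma_A\otimes\tau_B).
\end{equation}

From now on, $\rho\in\mathcal{S}(AB)$ is fixed, and we abbreviate the three kinds of mutual information as $I$, $\Ip{s}$, and $\Is{s}$. The facts above give
\begin{equation}\label{eq:basic}
0\leq\Ip{0}\leq\Ip{s}\leq I\quad(s<1),\qquad
I\leq\Is{s}\leq\widetilde{D}_s(\rho\|\rho_A\otimes\rho_B)\quad(s>1).
\end{equation}
In particular, $\Is{s}\to I$ as $s\to1^+$.

\subsection{Binary quantum state discrimination}

For $X,Y\geq0$, let $\operatorname{err}(X,Y)\coloneqq\min_T(\tr[X(1-T)]+\tr[YT])$, where $T$ ranges over tests. The \emph{quantum Chernoff bound} consists of the two inequalities
\begin{align}
\operatorname{err}(X,Y)&\leq\inf_{s\in(0,1)}\tr[X^sY^{1-s}],
\label{eq:chernoff-upper}\\
\liminf_{n\to\infty}\operatorname{err}(X^{\otimes n},Y^{\otimes n})^{1/n}&\geq\inf_{s\in(0,1)}\tr[X^sY^{1-s}].
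\label{eq:chernoff-lower}
\end{align}
The first is due to Audenaert et al.~\cite{audenaert2007chernoff}. The second is due to Nussbaum and Szko\l{}a~\cite{nussbaum2009chernoff}; for arbitrary traces and supports, it is~\cite[Corollary~3.3]{hiai2008error} after rescaling.

\subsection{Concavity and minimax}

\emph{Lieb's concavity theorem}~\cite{lieb1973convex}, in the tensor form of Ando~\cite{ando1979concavity}, implies that for $t\in(0,\frac12]$ the map $(\sigma,\tau)\mapsto\sigma^t\otimes\tau^t$ is jointly concave in the operator order on pairs of positive semidefinite operators.

We use \emph{Sion's minimax theorem}~\cite{sion1958minimax} in the following form. Let $J$ be an interval and let $K$ be a compact convex set. If $f:J\times K\to\mathbb{R}$ is continuous and convex in the first argument, and continuous and concave in the second, then $\max_{K}\inf_{J}f=\inf_{J}\max_{K}f$.

\section{Main results}\label{sec:main}

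\paragraph*{Correlation detection.}
The null hypothesis is $\rho^{\otimes n}$. As in~\cite{burri2024operational}, we consider two alternative hypotheses, under which a test $T$ on $A^{\otimes n}\otimes B^{\otimes n}$ has the type-II errors
\begin{equation}
\beta_n^{\iid}(T)\coloneqq\max_{\sigma\in\mathcal{S}(A),\,\tau\in\mathcal{S}(B)}\tr[(\sigma\otimes\tau)^{\otimes n}T],
\qquad
\beta_n(T)\coloneqq\max_{\sigma_{A^n},\tau_{B^n}}\tr[(\sigma_{A^n}\otimes\tau_{B^n})T].
\end{equation}
In the second maximum, both states are permutation invariant. The least type-I error compatible with a type-II error of at most $\mu$ is
\begin{equation}
\hat{\alpha}_{n,\rho}(\mu)\coloneqq\min_{0\leq T\leq1}\{\tr[\rho^{\otimes n}(1-T)]:\beta_n(T)\leq\mu\},
\end{equation}
and $\hat{\alpha}^{\iid}_{n,\rho}(\mu)$ is obtained by using $\beta_n^{\iid}$ instead. By~\eqref{eq:domination} and~\eqref{eq:omega},
\begin{equation}\label{eq:beta}
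\beta_n^{\iid}(T)\leq\beta_n(T)\leq g_n\tr[\Omega_nT]\leq g_n\beta_n^{\iid}(T).
\end{equation}
So if $T$ is feasible for $\hat{\alpha}^{\iid}_{n,\rho}(\mu)$, then $T/g_n$ is feasible for $\hat{\alpha}_{n,\rho}(\mu)$, and we have
\begin{equation}\label{eq:alpha}
\hat{\alpha}^{\iid}_{n,\rho}(\mu)\leq\hat{\alpha}_{n,\rho}(\mu),
\qquad
1-\hat{\alpha}^{\iid}_{n,\rho}(\mu)\leq g_n(1-\hat{\alpha}_{n,\rho}(\mu)).
\end{equation}

\subsection{Direct exponent and the doubly minimized PRMI}\label{ssec:direct}

\paragraph*{Problem formulation.}
Suppose that the type-II error must not exceed $e^{-nR}$. We ask how fast the type-I error can tend to $0$. For $R$ above a critical rate, the answer is~\cite[Theorem~1]{burri2024operational}.

\begin{thm}[Direct exponent]\label{thm:direct}
For every $\rho\in\mathcal{S}(AB)$, the right derivative in
\begin{equation}\label{eq:r12}
R_{1/2}\coloneqq\Ip{1/2}-\frac14\frac{\partial}{\partial s^+}\Ip{s}\Big|_{s=1/2}
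\end{equation}
exists, and $\Ip{0}\leq R_{1/2}\leq\Ip{1/2}$. If $R>R_{1/2}$, then
\begin{equation}\label{eq:direct}
\lim_{n\to\infty}-\frac1n\log\hat{\alpha}_{n,\rho}(e^{-nR})
=\lim_{n\to\infty}-\frac1n\log\hat{\alpha}^{\iid}_{n,\rho}(e^{-nR})
=\sup_{s\in(\frac12,1)}\frac{1-s}{s}(\Ip{s}-R).
\end{equation}
For every $R>0$, the supremum is between $0$ and $\max(0,I-R)$, and it is nonzero exactly when $R<I$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:direct}.
\end{proof}

For achievability, we bound $\Omega_n^{1-s}$ by a mixture of tensor powers, after which the Chernoff bound factorizes over the copies. For optimality, the minimax theorem supplies one product state that is least favorable for the orders $s\geq\frac12$. The condition $R>R_{1/2}$ and convexity in $s$ show that smaller orders do not help against this state.

\subsection{Strong converse exponent and the doubly minimized SRMI}\label{ssec:sc}

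\paragraph*{Problem formulation.}
Under the same constraint, we now ask how fast the type-I error must tend to $1$. The next theorem contains~\cite[Theorem~3]{burri2024operational}.

\begin{thm}[Strong converse exponent]\label{thm:sc}
For every $\rho\in\mathcal{S}(AB)$ and every $R\geq0$,
\begin{align}
\lim_{n\to\infty}-\frac1n\log(1-\hat{\alpha}_{n,\rho}(e^{-nR}))
&=\lim_{n\to\infty}-\frac1n\log(1-\hat{\alpha}^{\iid}_{n,\rho}(e^{-nR}))\nonumber\\
&=\sup_{s\in(1,\infty)}\frac{s-1}{s}(R-\Is{s}).
\label{eq:sc}
\end{align}
The supremum is between $0$ and $\max(0,R-I)$, and it is nonzero exactly when $R>I$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:sc}.
\end{proof}

The idea for achievability is as follows. Stationarity at a minimizer $\sigma\otimes\tau$ says that a certain tilted version $\nu$ of $\rho$ has the marginals $\sigma$ and $\tau$. By Markov's inequality, at least half of the weight of $\nu^{\otimes n}$ then lies in a subspace on which $\Omega_n\leq16(\sigma\otimes\tau)^{\otimes n}$. Inside this subspace, a test that works against the single state $(\sigma\otimes\tau)^{\otimes n}$ works against every alternative. This gives good tests for each order $s$, at rates that we need not identify: the exponent is convex in the rate, so it is determined by its supporting lines.

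\begin{rem}[No non-degeneracy assumption]
The hypothesis $I\neq\Is{\infty}$ of~\cite[Theorem~3]{burri2024operational} excludes, for instance, maximally entangled states. Theorem~\ref{thm:sc} does not need it.
\end{rem}

\appendix

\section{Proofs for Section~\ref{ssec:direct}}\label{app:direct}

\subsection{Proof of Theorem~\ref{thm:direct}}

Denote the supremum in~\eqref{eq:direct} by $E(R)$, and for $s\in(0,1)$ let
\begin{equation}
\phi(s)\coloneqq(s-1)\Ip{s}=\log\max_{\sigma,\tau}\tr[\rho^s(\sigma\otimes\tau)^{1-s}].
\end{equation}

We begin with the claims about $R_{1/2}$. By the spectral theorem, the trace above is a non-negative combination of exponential functions of $s$, so it is log-convex in $s$. Hence $\phi$ is convex. It is finite by~\eqref{eq:basic}, so it has a right derivative $\phi'_+$, and~\eqref{eq:r12} reads $\phi'_+(\frac12)=2R_{1/2}-\Ip{1/2}$. The supporting line at $s=\frac12$ and~\eqref{eq:basic} give
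\begin{equation}
s(R_{1/2}-\Ip{1/2})-(1-s)R_{1/2}\leq\phi(s)\leq-(1-s)\Ip{0}.
\end{equation}
Letting $s\to0$ and $s\to1$ yields $\Ip{0}\leq R_{1/2}\leq\Ip{1/2}$.

Next, \eqref{eq:basic} gives $E(R)\leq\max(0,I-R)$, and also $E(R)\geq0$ on letting $s\to1$. If $E(R)=0$, then the compact sets $\{(\sigma,\tau):D_s(\rho\|\sigma\otimes\tau)\leq R\}$ are non-empty for all $s\in(\frac12,1)$. They shrink as $s$ grows, so they have a common point, at which $I\leq D(\rho\|\sigma\otimes\tau)\leq R$. Thus $E(R)>0$ exactly when $R<I$.

By~\eqref{eq:alpha}, it remains to prove achievability for $\hat{\alpha}_{n,\rho}$ and optimality for $\hat{\alpha}^{\iid}_{n,\rho}$.

\subsubsection{Proof of achievability}

We show that $\liminf_{n}-\frac1n\log\hat{\alpha}_{n,\rho}(e^{-nR})\geq E(R)$.

\begin{proof}
Let $s\in(0,1)$. Each state $\pi_n=(\sigma\otimes\tau)^{\otimes n}$ commutes with $\Omega_n$ and satisfies $\pi_n\leq g_n\Omega_n$. Therefore $\pi_n\Omega_n^{-s}\leq g_n^s\pi_n^{1-s}$. Integrating over $\sigma$ and $\tau$, we get
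\begin{equation}\label{eq:power}
\Omega_n^{1-s}\leq g_n^s\iint\big((\sigma\otimes\tau)^{1-s}\big)^{\otimes n}\,\dd\sigma\,\dd\tau,
\end{equation}
and so $\tr[(\rho^{\otimes n})^s\Omega_n^{1-s}]\leq g_n^se^{n\phi(s)}$. Define $c>0$ by $c^s=g_ne^{n(R+\phi(s))}$. By~\eqref{eq:beta} and~\eqref{eq:chernoff-upper}, a test $T$ that attains $\operatorname{err}(\rho^{\otimes n},cg_n\Omega_n)$ satisfies
\begin{equation}
\tr[\rho^{\otimes n}(1-T)]+c\beta_n(T)\leq c^{1-s}g_ne^{n\phi(s)}=ce^{-nR}.
\end{equation}
Both terms on the left are non-negative. Hence $\beta_n(T)\leq e^{-nR}$, and
\begin{equation}
\hat{\alpha}_{n,\rho}(e^{-nR})\leq ce^{-nR}=g_n^{1/s}\exp\Big(-n\frac{1-s}{s}(\Ip{s}-R)\Big).
\end{equation}
The claim follows because $g_n$ is a polynomial in $n$ and $s$ was arbitrary.
\end{proof}

\subsubsection{Proof of optimality}

We show that $\limsup_{n}-\frac1n\log\hat{\alpha}^{\iid}_{n,\rho}(e^{-nR})\leq E(R)$ for $R>R_{1/2}$.

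\begin{proof}
Fix $r\in(R_{1/2},R)$. The function $h(s)\coloneqq\frac{1-s}{s}(\Ip{s}-r)$, with $h(1)\coloneqq0$, is continuous on $[\frac12,1]$. Its right derivative at $\frac12$ equals $4(r-R_{1/2})>0$. So it attains its maximum $E(r)$ at some $s_*\in(\frac12,1]$. For $s\in(0,1]$, put
\begin{equation}
f(s,\sigma,\tau)\coloneqq e^{sE(r)+(1-s)r}\tr[\rho^s(\sigma\otimes\tau)^{1-s}],
\qquad\text{so that}\qquad
\max_{\sigma,\tau}f(s,\sigma,\tau)=e^{s(E(r)-h(s))}.
\end{equation}
This maximum is at least $1$ on $[\frac12,1]$, and it equals $1$ at $s_*$.

The function $f$ is continuous and convex in $s$. For $s\in[\frac12,1)$, it is continuous in $(\sigma,\tau)$, and jointly concave by Lieb's theorem. Sion's theorem therefore provides one pair $(\sigma,\tau)$ with $f(s,\sigma,\tau)\geq1$ for all $s\in[\frac12,1)$. Since $f(s_*,\sigma,\tau)\leq1\leq f(\frac12,\sigma,\tau)$ and $s_*>\frac12$, convexity forces $f(s,\sigma,\tau)\geq1$ for $s\in(0,\frac12)$ as well.

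Thus the right-hand side of~\eqref{eq:chernoff-lower} is at least $1$ for $X=e^{E(r)}\rho$ and $Y=e^r\sigma\otimes\tau$. Inserting an optimal test for $\hat{\alpha}^{\iid}_{n,\rho}(e^{-nR})$ gives
\begin{equation}
e^{nE(r)}\hat{\alpha}^{\iid}_{n,\rho}(e^{-nR})+e^{-n(R-r)}\geq\operatorname{err}(X^{\otimes n},Y^{\otimes n})\geq e^{-o(n)}.
\end{equation}
The second term on the left decays exponentially, so $\hat{\alpha}^{\iid}_{n,\rho}(e^{-nR})\geq e^{-nE(r)-o(n)}$. Finally, $E(r)\leq E(R)+R-r$, and we let $r\to R$.
\end{proof}

\section{Proofs for Section~\ref{ssec:sc}}\label{app:sc}

In this appendix, $s\in(1,\infty)$ and $\lambda\in(0,1)$ are always related by $\lambda=1-1/s$.

\subsection{Lemmas for Theorem~\ref{thm:sc}}

\begin{lem}[Factorization]\label{lem:factor}
For every $s>1$, there are a state $\nu\in\mathcal{S}(AB)$ and a number $Z\geq\exp(\lambda\Is{s})$ such that
\begin{equation}\label{eq:factor}
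\rho=Z\,\pi^{\lambda/2}\nu^{1-\lambda}\pi^{\lambda/2},\qquad\text{where}\quad\pi=\nu_A\otimes\nu_B.
\end{equation}
\end{lem}
\begin{proof}
We work on the supports of $\rho_A$ and $\rho_B$, whose tensor product contains the support of $\rho$. For positive definite states $\sigma$ and $\tau$ on these supports, let $\pi\coloneqq\sigma\otimes\tau$ and $M\coloneqq\pi^{-\lambda/2}\rho\,\pi^{-\lambda/2}$. Since $\sigma^{-\lambda}\geq1$ and $\tau^{-\lambda}\geq1$,
\begin{equation}
d\,\|M\|_s\geq\tr[M]\geq\max\big(\tr[\rho_A\sigma^{-\lambda}],\tr[\rho_B\tau^{-\lambda}]\big).
\end{equation}
So $\|M\|_s$ diverges when an eigenvalue of $\sigma$ or $\tau$ tends to $0$, and it attains a minimum $Z$. By~\eqref{eq:sandwiched}, $Z\geq\exp(\lambda\Is{s})$. Fix a minimizing pair and set $\nu\coloneqq(M/Z)^s$. Then $\nu$ is a state and $M=Z\nu^{1-\lambda}$, so it remains to show that $\nu_A=\sigma$ and $\nu_B=\tau$.

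For $X\geq0$ and self-adjoint $H$, write $X[\varepsilon]\coloneqq X^{1/2}(1+\varepsilon H)X^{1/2}$. For small $|\varepsilon|$, this operator is positive definite on the support of $X$, and so for real $q$
\begin{equation}\label{eq:derivative}
\frac{\dd}{\dd\varepsilon}\tr\big[X[\varepsilon]^q\big]\Big|_{\varepsilon=0}=q\tr[X^{q-1}X^{1/2}HX^{1/2}]=q\tr[X^qH].
\end{equation}
Let $H$ act on the support of $\rho_A$, and perturb $\sigma$ to the state $\sigma_\varepsilon$ given by
\begin{equation}
\sigma_\varepsilon^{-\lambda}=c_\varepsilon^\lambda\,(\sigma^{-\lambda})[\varepsilon],
\qquad c_\varepsilon\coloneqq\tr\big[\big((\sigma^{-\lambda})[\varepsilon]\big)^{-1/\lambda}\big].
\end{equation}
Because $XY$ and $YX$ have the same eigenvalues, the operator that replaces $M$ has the eigenvalues of $\rho(\sigma_\varepsilon\otimes\tau)^{-\lambda}=c_\varepsilon^\lambda\rho\,\pi^{-\lambda/2}(1+\varepsilon H)\pi^{-\lambda/2}$, and these are the eigenvalues of $c_\varepsilon^\lambda M[\varepsilon]$. Minimality and two applications of~\eqref{eq:derivative} give
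\begin{equation}
0=\frac{\dd}{\dd\varepsilon}\Big(\lambda\log c_\varepsilon+\frac1s\log\tr\big[M[\varepsilon]^s\big]\Big)\Big|_{\varepsilon=0}=-\tr[\sigma H]+\tr[\nu_AH].
\end{equation}
As $H$ was arbitrary, $\nu_A=\sigma$. Exchanging $A$ and $B$ gives $\nu_B=\tau$.
\end{proof}

\begin{lem}[A test for each order]\label{lem:test}
For every $s>1$ and $n\geq1$, there is a nonzero projection $T$ on $A^{\otimes n}\otimes B^{\otimes n}$ with
\begin{equation}\label{eq:test}
\tr[\rho^{\otimes n}T]\geq\frac{\exp(n\lambda\Is{s})\,\beta_n^{\iid}(T)^\lambda}{32\,g_n(n+1)^{2d}}.
\end{equation}
\end{lem}
\begin{proof}
Take $\nu$, $\pi$, and $Z$ from Lemma~\ref{lem:factor}, and let
\begin{equation}
G\coloneqq G_A\otimes G_B,\qquad G_A\coloneqq\{4\nu_A^{\otimes n}\geq\omega_{A^n}\},\qquad G_B\coloneqq\{4\nu_B^{\otimes n}\geq\omega_{B^n}\}.
\end{equation}
The two operators in each pair of braces commute. Hence $G$ commutes with $\pi^{\otimes n}$ and with $\Omega_n$, and $\Omega_nG\leq16\pi^{\otimes n}$. Moreover, $\tr[\nu_A^{\otimes n}(1-G_A)]\leq\frac14\tr[\omega_{A^n}]=\frac14$, and likewise for $B$. Since $1-G\leq(1-G_A)+(1-G_B)$, we obtain $\tr[\nu^{\otimes n}G]\geq\frac12$.

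Consider the spectral decompositions $\nu^{\otimes n}=\sum_xxP_x$ and $\pi^{\otimes n}=\sum_yyQ_y$, including the eigenvalue $0$. Each has at most $(n+1)^d$ terms, and $\sum_{x,y}x\tr[P_xQ_yG]=\tr[\nu^{\otimes n}G]$. So there are $x$ and $y$ for which the projection $F\coloneqq Q_yG$ satisfies
\begin{equation}\label{eq:pigeonhole}
x\tr[P_xF]\geq\frac{1}{2(n+1)^{2d}}.
\end{equation}
Let $T$ be the projection onto the range of $FP_x$, which is nonzero by~\eqref{eq:pigeonhole}. Then
\begin{equation}
T\leq F,\qquad\tr[T]\leq\tr[P_x]\leq1/x,\qquad TP_x=TFP_x=FP_x.
\end{equation}
On the range of $T$, the operator $G$ acts as $1$ and $\pi^{\otimes n}$ acts as $y$. From~\eqref{eq:beta} and~\eqref{eq:factor}, respectively, we get
\begin{align}
\beta_n^{\iid}(T)&\leq g_n\tr[\Omega_nGT]\leq16g_n\,y\tr[T]\leq16g_n\frac{y}{x},\\
\tr[\rho^{\otimes n}T]&=Z^ny^\lambda\tr[(\nu^{\otimes n})^{1-\lambda}T]\geq Z^ny^\lambda x^{1-\lambda}\tr[P_xF]\geq\frac{Z^n}{2(n+1)^{2d}}\Big(\frac{y}{x}\Big)^\lambda.
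\end{align}
Eliminating $y/x$ and using $(16g_n)^\lambda\leq16g_n$ yields~\eqref{eq:test}.
\end{proof}

\begin{lem}[Convexity in the rate]\label{lem:convex}
Let $p_n(\mu)\coloneqq1-\hat{\alpha}^{\iid}_{n,\rho}(\mu)$. For every $R\in\mathbb{R}$, the limit
\begin{equation}\label{eq:kappa}
\kappa(R)\coloneqq\lim_{n\to\infty}-\frac1n\log p_n(e^{-nR})
\end{equation}
exists, is finite, and equals the infimum over $n$. The function $\kappa$ is convex, and its slopes lie in $[0,1]$.
\end{lem}
\begin{proof}
Multiples of the identity show that $\min(1,\mu)\leq p_n(\mu)\leq1$. Since $\beta^{\iid}_{n+m}(T\otimes T')\leq\beta^{\iid}_n(T)\beta^{\iid}_m(T')$, we have
\begin{equation}\label{eq:supermult}
p_{n+m}(\mu\mu')\geq p_n(\mu)\,p_m(\mu').
\end{equation}
So the non-negative sequence $-\log p_n(e^{-nR})$ is subadditive, and the first claim is Fekete's lemma. Rescaling a test shows that $cp_n(\mu)\leq p_n(c\mu)\leq p_n(\mu)$ for $c\in(0,1]$. Hence $0\leq\kappa(R')-\kappa(R)\leq R'-R$ whenever $R\leq R'$. By~\eqref{eq:supermult}, $p_{2n}(e^{-n(R+R')})\geq p_n(e^{-nR})p_n(e^{-nR'})$. Thus $\kappa$ is midpoint convex and, being continuous, convex.
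\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}

The last sentence of the theorem follows from $\lambda\in(0,1)$, $\Is{s}\geq I$, and $\lim_{s\to1^+}\Is{s}=I$. By~\eqref{eq:alpha} and Lemma~\ref{lem:convex}, both limits in~\eqref{eq:sc} exist and equal $\kappa(R)$. It remains to compute $\kappa$.

\subsubsection{Proof of achievability}

We show that $\kappa(R)\leq\sup_{s>1}\lambda(R-\Is{s})$.

\begin{proof}
For $t\in[0,1]$, let $b(t)\coloneqq\inf_{r\in\mathbb{R}}(\kappa(r)-tr)$. As an infimum of affine functions, $b$ is concave. The value $b(\frac12)$ is finite by~\eqref{eq:sc-opt}, which is proved independently below.

Fix $s>1$, let $T_n$ be the projection from Lemma~\ref{lem:test}, and put $r_n\coloneqq-\frac1n\log\beta_n^{\iid}(T_n)$. This is finite, because $T_n\neq0$ and the maximally mixed state is among the alternatives. Since the limit in~\eqref{eq:kappa} is an infimum,
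\begin{equation}
b(\lambda)\leq\kappa(r_n)-\lambda r_n\leq-\frac1n\log\tr[\rho^{\otimes n}T_n]-\lambda r_n\leq-\lambda\Is{s}+\frac1n\log\big(32g_n(n+1)^{2d}\big).
\end{equation}
Letting $n\to\infty$ gives $b(\lambda)\leq-\lambda\Is{s}$ for all $\lambda\in(0,1)$.

By Lemma~\ref{lem:convex}, $\kappa$ has a supporting line at $R$ with some slope $t\in[0,1]$, which means that $\kappa(R)=tR+b(t)$. For $\varepsilon\in(0,1)$, the number $t_\varepsilon\coloneqq(1-\varepsilon)t+\varepsilon/2$ lies in $(0,1)$. By concavity,
\begin{equation}
\sup_{s>1}\lambda(R-\Is{s})\geq t_\varepsilon R+b(t_\varepsilon)\geq(1-\varepsilon)\kappa(R)+\varepsilon\big(\tfrac12R+b(\tfrac12)\big).
\end{equation}
The claim follows as $\varepsilon\to0$.
\end{proof}

\subsubsection{Proof of optimality}

We show that for all $R\in\mathbb{R}$ and $s>1$,
\begin{equation}\label{eq:sc-opt}
\kappa(R)\geq\lambda(R-\Is{s}).
\end{equation}

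\begin{proof}
This is the argument of~\cite{mosonyi2015quantum}. Let $\pi$ be a product state with $\widetilde{D}_s(\rho\|\pi)<\infty$, and let $T$ be a test with $\beta_n^{\iid}(T)\leq e^{-nR}$. By~\eqref{eq:sandwiched}, $\widetilde{D}_s(\rho^{\otimes n}\|\pi^{\otimes n})=n\widetilde{D}_s(\rho\|\pi)$. Apply data processing to the measurement $(T,1-T)$ and drop the term of the second outcome. This gives
\begin{equation}
\tr[\rho^{\otimes n}T]\leq\tr[\pi^{\otimes n}T]^\lambda\,e^{n\lambda\widetilde{D}_s(\rho\|\pi)}\leq e^{-n\lambda(R-\widetilde{D}_s(\rho\|\pi))}.
\end{equation}
Optimizing over $T$ and $\pi$ proves~\eqref{eq:sc-opt}.
\end{proof}

\end{document}
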